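# Robust Universality and Field Size in Scalar Linear Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—The optimal length of a scalar linear pliable index code depends on the field. Song and Fragouli gave instances with $m$ messages whose exact optimum needs at least $m-1$ field elements. We show that coming within a factor $m^c$ of the scalar linear optimum can require more than $2^{2^{m^c}}$ elements, for a constant $c>0$. This follows from a universality theorem. Given any system of integer polynomial equations and a threshold $D$, we construct an instance with polynomially many messages. Over every perfect field, its optimal length is proportional, up to a factor $1-1/D$, to the least degree of an extension in which the system is solvable. When that degree exceeds $D$, the lower bound holds with $D$ in its place. The pliable instances may have exponentially many clients. Both results also hold for conventional index coding, with polynomially many clients.

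## I. INTRODUCTION

In index coding [1], [2], a server broadcasts to $n$ clients, each of whom knows some of $m$ messages and requests another. In pliable index coding [3], any unknown message will do. Song and Fragouli [4] gave a deterministic algorithm that serves all pliable clients with $O(\log^2 n)$ binary transmissions. They also asked whether the binary field is enough for optimality. It is not: some instances attain their optimal length only over fields of size at least $m-1$.

An algorithm designer usually settles for a good code, and so needs to know whether some field of manageable size always comes close to the optimum. Earlier results leave this open. Polynomial gaps between fields are known for conventional index coding [5], [6], but they come from the characteristic, and the good field is small. Exact solvability is known to encode arbitrary polynomial equations, for matroids [7], networks [8] and index coding [9]. Those reductions do not give a growing factor between the two cases. Lehman and Lehman [10] found networks that need doubly exponential alphabets, and showed that this need disappears in their examples when capacities are slightly increased.

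Our main result is that, for scalar linear codes, these algebraic obstructions survive polynomial slack. Let $\delta_F$ be the least degree of an extension of $F$ in which a given polynomial system has a solution. We construct an instance and a number $C$ such that
$$\left(1-\tfrac1D\right)\min\{\delta_F,D\}\ \le\ \frac{\mathrm{OPT}_F}{C}\ \le\ \delta_F \tag{1}$$
for every perfect field $F$. This includes all finite fields and all fields of characteristic zero. The number of messages is polynomial in $D$ and the size of the system. Consequently, a field of doubly exponential size can be necessary even for an $m^c$-approximation. In each fixed positive characteristic, doubly exponential size is also sufficient.

We derive three further results. We give a field size bound in terms of the number of pliable clients. We determine which ratios the optimal lengths over finitely many finite fields can approach. Finally, we show that approximating the real index coding optimum within $2-\varepsilon$ is, under randomized reductions, as hard as deciding real solvability of polynomial equations.

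The proof uses several existing ideas. Conditioning on a random set follows correlation rounding [11], and we use the leave-one-out argument of [12] and the bit-flipping argument of [13]. Counting zero patterns to bound minrank appears in [14]. Recovering solutions from low-rank moment matrices is classical [15], and [16] gives recent gap results for rank minimization. Our use of power sums over a rational function field is inspired by the hardness proof for the closest vector problem in [17].

## II. PROBLEM FORMULATION AND REPRESENTATION

A scalar linear code of length $K$ over a field $F$ is a matrix $\mathbf A\in F^{K\times m}$ with columns $\mathbf a_j$. The server sends $\mathbf A\mathbf b$, where $\mathbf b\in F^m$ holds the messages. We write $\mathrm{OPT}_F$ for the least length that satisfies all clients, and $[k]=\{1,\dots,k\}$.

### A. Decoding criterion

A conventional client is a pair $(p,H)$ with $p\notin H$. She requests message $p$ and knows every message outside $H\cup\{p\}$. Several clients may request the same message. By [4, Lemma 1], she is satisfied exactly when
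$$\mathbf a_p\notin \mathrm{span}\{\mathbf a_j:j\in H\}. \tag{2}$$
Equivalently, some linear functional vanishes on the columns in $H$ and not on $\mathbf a_p$. A pliable client with requirement set $R$ is satisfied when (2) holds for some $p\in R$ with $H=R\setminus\{p\}$.

For a conventional instance $\mathcal I$, define a pliable instance $\mathcal P(\mathcal I)$ on the same messages. Its requirement sets are all $R$ with $p\in R\subseteq H\cup\{p\}$ for some client $(p,H)$. The field size example in [4] arises this way from the clients $(j,\{j'\})$.

**Lemma 1.** *Over every field, $\mathcal I$ and $\mathcal P(\mathcal I)$ have the same codes.*

*Proof.* A code for $\mathcal I$ delivers $p$ to every such $R$. Conversely, if (2) fails, there is a minimal dependent set of columns $R$ with $p\in R\subseteq H\cup\{p\}$. Each column of $R$ is spanned by the others, so the pliable client $R$ decodes nothing. □

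In both models, a finite extension $E/F$ satisfies
$$\mathrm{OPT}_E\le \mathrm{OPT}_F\le [E:F]\,\mathrm{OPT}_E. \tag{3}$$
For the second inequality, take an $F$-linear map $\pi:E\to F$ with $\pi(1)=1$ and apply it entrywise to the row space of a code over $E$.

### B. Polynomial systems and minrank problems

A *system* $\Phi$ in $x_1,\dots,x_s$ is a set of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$. Any integer polynomial system takes this form after intermediate values are named. Let $\delta_F(\Phi)$ be the least degree of a finite extension of $F$ containing a solution, or $\infty$ if there is none. For example, $2=0$ and $y^2+y+1=0$ give degree $1$ over $\mathbb F_4$, degree $2$ over $\mathbb F_2$, and $\infty$ over $\mathbb F_3$.

A *minrank problem* $\mathcal G$ consists of a set $W$ of unknowns, homogeneous linear equations in $W$ with integer coefficients, and a $Q\times Q$ matrix $\mathbf M$ whose entries are unknowns. Its size is the bit length of this description. Call a matrix *live* if its $(1,1)$ entry is nonzero. Let $\rho_F(\mathcal G)$ be the least rank of a live matrix $\mathbf M(g)$, where $g:W\to F$ solves the equations, or $\infty$ if there is none.

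### C. Counting over all fields

A *zero pattern* of a list of integer polynomials is the set of those that vanish at a given point over a given field. We use the following consequence of Nelson's bound [18, Theorem 2.1].

**Lemma 2.** *Consider at most $2^T$ integer polynomials in at most $T$ variables, of degree at most $T$ and with coefficients of absolute value at most $2^T$. Over all fields together, they have at most $2^{O(T^2)}$ zero patterns.*

## III. FROM MINRANK TO CODE LENGTH

We first turn a minrank problem into an index coding instance whose length is nearly proportional to $\rho_F$. The difficulty is that (2) can only require independence, while a minrank problem imposes equations. We will show that a short code is forced to supply these equations.

### A. Probing matrices

We need a small family of matrices that detects rank, even when a different matrix may be presented to each member of the family.

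**Lemma 3.** *Let $Q,\gamma,r$ be positive integers with $r>32\gamma$. For a suitable $L=\mathrm{poly}(Q,r)$, independent uniform matrices $\mathbf B_1,\dots,\mathbf B_L\in\{0,1\}^{Q\times r}$ have the following property with probability at least $0.9$.*

*Let $F$ be any field, and let $\mathcal X\subseteq F^{Q\times Q}$ and $\mathcal S\subseteq F^{Q\times r}$ be subspaces with $\dim\mathcal X\le\gamma$. Suppose that for at least $L/2$ indices $\sigma$, some live $\mathbf X\in\mathcal X$ has $\mathbf X\mathbf B_\sigma\in\mathcal S$. Then some live $\mathbf X\in\mathcal X$ satisfies*
$$(r-32\gamma)\,\mathrm{rank}(\mathbf X)\le\dim\mathcal S.$$

*Proof.* Fix $F,\mathcal X,\mathcal S$ for which the conclusion fails. We may assume that $\mathcal X$ has a live matrix, and we let $\rho$ be the least rank of one. Call $\mathbf B$ *captured* if $\mathbf X\mathbf B\in\mathcal S$ for some live $\mathbf X\in\mathcal X$. We first show that a uniform $\mathbf B$ is captured with probability at most $1/16$.

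Let $\mathcal S_i$ be the space of $i$-th columns of those members of $\mathcal S$ whose first $i-1$ columns vanish. Then $\sum_i\dim\mathcal S_i=\dim\mathcal S<(r-32\gamma)\rho$. So at least $32\gamma$ indices have $\dim\mathcal S_i<\rho$. Call these indices *thin*.

Reveal the columns of $\mathbf B$ in order. Let $\mathcal X_i$ consist of the $\mathbf X\in\mathcal X$ for which $\mathbf X\mathbf B$ agrees with a member of $\mathcal S$ on the first $i$ columns. These subspaces decrease with $i$.

Suppose that $i$ is thin and $\mathcal X_{i-1}$ contains a live $\mathbf X$. For $\mathbf X$ to remain in $\mathcal X_i$, the $i$-th column of $\mathbf X\mathbf B$ must lie in a particular coset of $\mathcal S_i$. Some column of $\mathbf X$ lies outside $\mathcal S_i$, so at most one value of the corresponding bit of $\mathbf B$ allows this. The dimension therefore drops with conditional probability at least $1/2$. It drops at most $\gamma$ times, so the expected number of such steps is at most $2\gamma$. A captured $\mathbf B$ has at least $32\gamma$ such steps, and Markov's inequality gives the bound $1/16$.

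Hence at least $L/2$ of the $\mathbf B_\sigma$ are captured with probability at most $2^L16^{-L/2}=2^{-L}$.

It remains to count the possible sets of captured matrices. Describe $\mathcal X$ and $\mathcal S$ by $\gamma$ and $Qr$ spanning matrices. Whether $\mathbf B$ is captured is the solvability of a linear system expressing $\mathbf X\mathbf B\in\mathcal S$ and $\mathbf X_{11}=1$. This is determined by which minors of the augmented matrix vanish. Apply Lemma 2 to these minors, for all $2^{Qr}$ matrices $\mathbf B$. There are at most $2^{\mathrm{poly}(Q,r)}$ captured sets, and a union bound finishes the proof. □

### B. Construction description

Fix a minrank problem of size at most $S$ and an integer $D\ge2$. Set
$$\eta=\frac1{8D},\quad \gamma=136D^3,\quad h=32\gamma,\quad r=16Dh,\quad \kappa=D(r+h+2).$$
Take matrices $\mathbf B_\sigma$ with the property in Lemma 3.

Add an unknown $0$, and an unknown for each entry $(\mathbf M\mathbf B_\sigma)_{y,i}$, with their defining equations. By naming partial sums and doublings, write every equation as $w+w'=w''$. Include $w+0=w$ and $0+w=w$ for every unknown $w$. These changes preserve $\rho_F$, and the enlarged set $W$ has size $\mathrm{poly}(S,D)$. Let $w^*=\mathbf M_{11}$. If $w^*+0=0$ is an equation, write it as $0+w^*=0$ instead.

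• **Roles and rules.** Let $O_1$ and $O_2$ be copies of $W$, and let $O_3$ be a copy of $W$ together with $[Q]\times[r]$. Their elements are *roles*. For $o\in O_3$ put
$$\mathrm{val}_\sigma(o)=\begin{cases}o,&o\in W,\\ (\mathbf M\mathbf B_\sigma)_{y,i},&o=(y,i).\end{cases}$$
A *rule* is a tuple $(o_1,o_2,o_3,\sigma)$ for which $o_1+o_2=\mathrm{val}_\sigma(o_3)$ is one of the equations. The *target roles* are $w^*\in O_1$, $0\in O_2$ and $0\in O_3$. They do not form a rule.

• **Messages.** Let $\omega=\mathrm{poly}(S,D)$ bound the number of roles, and put $b=3\omega^2\kappa/\eta$. Let $N$ be the least positive integer for which $\theta=(1+\ln N)/N$ satisfies
$$4\kappa(\omega b^3)^3\theta\le\eta. \tag{4}$$
Take disjoint sets of *nodes* $V_1,V_2,V_3$, of sizes $hN,N,N$. The messages are the tuples $(v_1,v_2,v_3,\sigma)\in V_1\times V_2\times V_3\times[L]$. Put
$$C=N(r+h+2).$$
All these quantities are polynomial in $S$ and $D$, and $C$ depends only on $S$ and $D$.

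• **A random client.** We draw a client in three steps.

*Step 1.* Independently for $k=1,2,3$, choose $z_k$ uniformly from $\{0,\dots,|V_k|-1\}$ and a uniform subset $Z_k\subseteq V_k$ of size $z_k$. Let $Z=Z_1\cup Z_2\cup Z_3$. A *fresh node* of $V_k$ is an independent uniform element of $V_k\setminus Z_k$.

*Step 2.* Give the target role in $O_k$ the list $(u_k)$, where $u_k$ is a fresh node of $V_k$. Give each other role in $O_k$ a list of $b^{4-k}$ fresh nodes of $V_k$. Denote the list of role $o$ by $T_o$.

*Step 3.* If any node was drawn twice, discard the draw. Otherwise, let $H$ contain all messages with their three nodes in $Z$. Also include $(v_1,v_2,v_3,\sigma)$ whenever $(o_1,o_2,o_3,\sigma)$ is a rule and $v_k\in T_{o_k}$ for each $k$. Write $p_\sigma=(u_1,u_2,u_3,\sigma)$. Output the client $(p_\sigma,H)$ for a uniform $\sigma\in[L]$.

The instance will consist of polynomially many independent draws.

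### C. Construction performance

**Lemma 4.** *If $\rho_F<\infty$, one code over $F$ of length at most $C\rho_F$ satisfies every client that can be drawn.*

*Proof.* Take a solution $g$ with $\mathbf M(g)$ live of rank $\rho=\rho_F$. Factor $\mathbf M(g)=\mathbf Y\mathbf X$, where $\mathbf X$ has $\rho$ rows. Give each node of $V_1\cup V_2$ a copy of $F$, and each node of $V_3$ a copy of $F\oplus F^{\rho\times r}$. The direct sum has dimension $N(h+2+r\rho)\le C\rho$. The column of $(v_1,v_2,v_3,\sigma)$ has components $1$, $1$ and $-(1,\mathbf X\mathbf B_\sigma)$ at its three nodes, and is zero elsewhere.

For a given client, define a functional node by node. At a node with role $w\in W$, multiply the scalar coordinate by $g(w)$. At a node with role $(y,i)$, use $(\lambda,\mathbf T)\mapsto(\mathbf Y\mathbf T)_{y,i}$. At every other node, use zero.

This functional vanishes on messages inside $Z$. On a message with roles $o_1,o_2,o_3$ and label $\sigma$, its value is $g(o_1)+g(o_2)-g(\mathrm{val}_\sigma(o_3))$. It is therefore zero on $H$ and equals $g(w^*)\ne0$ on the requested message. □

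For the lower bound, fix any field $F$ and any coding matrix with $K\le CD=\kappa N$ rows. For a set $X$ of nodes, let $\mathrm{sp}(X)$ be the span of the columns whose three nodes lie in $X$. We write $X+v$ for $X\cup\{v\}$. For $v\notin Z$, define
$$U_v=\mathrm{sp}(Z+v)/\mathrm{sp}(Z).$$
A triple $(v_1,v_2,v_3)$ outside $Z$ *splits* if all its $L$ columns lie in $U_{v_1}+U_{v_2}+U_{v_3}$ modulo $\mathrm{sp}(Z)$.

**Lemma 5.** *A fresh node $v\in V_k$ satisfies $\mathbb E\dim U_v\le K/|V_k|\le\kappa$. With probability at least $1-\eta$, the nodes drawn in Step 2 are distinct and all their triples in $V_1\times V_2\times V_3$ split.*

*Proof.* Fix the chosen subsets of the other two parts. Generate $Z_k$ and $v$ as the first $z_k$ elements and the next element of a random ordering of $V_k$. The dimension increments along this ordering sum to at most $K$. Averaging over $z_k$ proves the first claim.

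Now take fresh $v_1,v_2,v_3$. Choose $d$ message columns forming a basis of $\mathrm{sp}(Z+v_1+v_2)/\mathrm{sp}(Z+v_1)$, by a choice that depends only on the set $Z+v_1$ and on $v_2$. Given these, $v_1$ is uniform in $Z_1+v_1$. So it occurs in a chosen message with probability at most $d/(z_1+1)$. The preceding argument gives $\mathbb E[d\mid z_1]\le\kappa$, and $\mathbb E[1/(z_1+1)]\le\theta$. Thus, except with probability $\kappa\theta$,
$$\mathrm{sp}(Z+v_1+v_2)=\mathrm{sp}(Z+v_1)+\mathrm{sp}(Z+v_2).$$
Apply the same argument when adding $v_3$, asking the chosen messages to avoid both $v_1$ and $v_2$. Except with probability $2\kappa\theta$,
$$\mathrm{sp}(Z+v_1+v_2+v_3)=\mathrm{sp}(Z+v_1+v_2)+\mathrm{sp}(Z+v_3).$$
So a fresh triple fails to split with probability at most $3\kappa\theta$.

Two fresh nodes of $V_k$ coincide with probability $\mathbb E[1/(|V_k|-z_k)]\le\theta$. At most $\omega b^3$ nodes are drawn, so (4) and a union bound complete the proof. □

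For each message $j=(v_1,v_2,v_3,\sigma)$ whose triple splits, fix a decomposition
$$\mathbf a_j\equiv\alpha_1(j)+\alpha_2(j)+\alpha_3(j)\pmod{\mathrm{sp}(Z)},\qquad \alpha_k(j)\in U_{v_k}.$$
For the other triples outside $Z$, put $\alpha_k(j)=0$. We make these choices after Step 1 and before Step 2.

An *assignment* gives a linear functional $\psi_{o,v}$ on $U_v$ for each role $o$ and each entry $v$ of $T_o$. It is *consistent* if
$$\sum_{k=1}^3\psi_{o_k,v_k}\big(\alpha_k(v_1,v_2,v_3,\sigma)\big)=0 \tag{5}$$
for every rule $(o_1,o_2,o_3,\sigma)$ and all $v_k\in T_{o_k}$. This definition also makes sense when several roles share a node, since each role has its own functional. The next lemma moves all roles onto a single triple of nodes.

**Lemma 6.** *With probability at least $1-\eta$, every consistent assignment can be replaced by a consistent assignment for the lists $T_o=(u_k)$, $o\in O_k$, without changing the functionals of the three target roles.*

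*Proof.* We replace the lists of $O_1$, then those of $O_2$, then those of $O_3$. At stage $k$, let $\mathcal Y$ be the vector space of assignments to the current lists of the other two parts. Those lists have length at most $b^{3-k}$, so $\mathbb E\dim\mathcal Y\le\omega b^{3-k}\kappa$.

Fix a non-target role $o\in O_k$. For any $v\in V_k\setminus Z_k$, let $\mathcal Y_v\subseteq\mathcal Y$ be the subspace of assignments for which some functional $\psi_{o,v}$ satisfies all equations (5) with $o_k=o$ and $v_k=v$.

The intersection of a finite list of subspaces of $\mathcal Y$ equals the intersection of at most $\dim\mathcal Y$ of them. So at most $\dim\mathcal Y$ members of the list fail to contain the intersection of the others. Given $Z$ and the draws in the other two parts, $u_k$ and the entries of $T_o$ are independent and identically distributed. By symmetry,
$$\Pr\Big[\bigcap_{v\in T_o}\mathcal Y_v\not\subseteq\mathcal Y_{u_k}\Big]\le\frac{\mathbb E\dim\mathcal Y}{b^{4-k}+1}\le\frac{\omega\kappa}{b}.$$
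Over all roles and stages, the failure probability is at most $3\omega^2\kappa/b=\eta$.

Suppose that all the inclusions hold. At stage $k$, keep the functionals in the other two parts. They define a point of $\bigcap_{v\in T_o}\mathcal Y_v$, hence of $\mathcal Y_{u_k}$, so a suitable $\psi_{o,u_k}$ exists. Each equation (5) involves only one role of $O_k$, so the choices for different roles do not conflict. □

**Lemma 7.** *Let $\bar\rho=\min\{\rho_F,D\}$. If $K<(1-1/D)C\bar\rho$, then a draw produces an unsatisfied client with probability at least $\eta/L$.*

*Proof.* We have $C/N\le(16D+2)h$. Lemma 5 and Markov's inequality give
$$\Pr[\dim U_{u_1}>\gamma]\le\frac{D(16D+2)}{\gamma}\le\eta$$
and
$$\Pr[\dim U_{u_3}\ge(r-h)\bar\rho]\le\frac{(1-1/D)(16D+2)}{16D-1}\le1-4\eta.$$
Thus, with probability at least $\eta$, the conclusions of Lemmas 5 and 6 hold and
$$\dim U_{u_1}\le\gamma,\qquad \dim U_{u_3}<(r-32\gamma)\bar\rho. \tag{6}$$
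It suffices to show that one of the $L$ clients $(p_\sigma,H)$ is then unsatisfied.

Suppose all are satisfied, and take a decoding functional for each. The sum of a uniformly random subset of these functionals is nonzero on any given $\mathbf a_{p_\sigma}$ with probability at least $1/2$. So some functional vanishes on the columns in $H$ and is nonzero on at least $L/2$ requested columns. It vanishes on $\mathrm{sp}(Z)$, and its restrictions to the spaces $U_v$ form a consistent assignment.

Lemma 6 gives functionals $\psi^k_o$ on $U_{u_k}$, for $o\in O_k$. Write $\alpha_{k,\sigma}=\alpha_k(p_\sigma)$. The sum
$$\psi^1_{o_1}(\alpha_{1,\sigma})+\psi^2_{o_2}(\alpha_{2,\sigma})+\psi^3_{o_3}(\alpha_{3,\sigma}) \tag{7}$$
vanishes on every rule. At the target roles it is nonzero for at least $L/2$ values of $\sigma$. Since $(0,0,0,\sigma)$ is a rule, subtracting $\psi^k_0$ from every $\psi^k_o$ does not change (7). We may therefore assume $\psi^k_0=0$.

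Define $g_\sigma(w)=\psi^1_w(\alpha_{1,\sigma})$. The equations $w+0=w$ and $0+w=w$ give
$$\psi^3_o(\alpha_{3,\sigma})=-g_\sigma(\mathrm{val}_\sigma(o)),\qquad \psi^2_w(\alpha_{2,\sigma})=g_\sigma(w).$$
The remaining rules now say that each $g_\sigma$ solves the equations of the minrank problem. At the target roles, (7) equals $g_\sigma(w^*)$, so at least $L/2$ of the matrices $\mathbf M(g_\sigma)$ are live.

The matrices $\mathbf M(g_\sigma)$ are images of the $\alpha_{1,\sigma}$ under one linear map. Their span $\mathcal X$ has dimension at most $\dim U_{u_1}\le\gamma$. Likewise,
$$(\mathbf M(g_\sigma)\mathbf B_\sigma)_{y,i}=-\psi^3_{(y,i)}(\alpha_{3,\sigma}),$$
so the matrices $\mathbf M(g_\sigma)\mathbf B_\sigma$ span a space $\mathcal S$ of dimension at most $\dim U_{u_3}$. By Lemma 3 and (6), $\mathcal X$ contains a live matrix of rank less than $\bar\rho$. Every member of $\mathcal X$ comes from a solution, which contradicts the definition of $\rho_F$. □

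**Theorem 1.** *For every minrank problem of size at most $S$ and every integer $D\ge2$, there is an index coding instance with $\mathrm{poly}(S,D)$ messages and clients such that, for every field $F$,*
$$(1-1/D)\,C\min\{\rho_F,D\}\le\mathrm{OPT}_F\le C\rho_F.$$
*Here $C$ depends only on $S$ and $D$. A randomized algorithm finds such an instance in time $\mathrm{poly}(S,D)$ with probability at least $0.8$.*

*Proof.* Lemma 4 gives the upper bound for any set of draws. Every code has the same row space as some $m\times m$ matrix, and the clients it satisfies are determined by which minors of that matrix vanish. By Lemma 2, there are only $2^{\mathrm{poly}(m)}$ such patterns over all fields.

Suppose a pattern comes from a matrix that violates the lower bound for its field. By Lemma 7, it survives $n$ independent draws with probability at most $e^{-n\eta/L}$. For a suitable $n=\mathrm{poly}(S,D)$, no such pattern survives, with probability at least $0.9$. The choice of the $\mathbf B_\sigma$ fails with probability at most $0.1$. □

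## IV. FROM POLYNOMIAL EQUATIONS TO CODE LENGTH

It remains to express the extension degree as a minimum rank. A moment matrix on all monomials of degree up to $D$ would be too large, so we use a smaller one.

**Theorem 2.** *For every system $\Phi$ in $s$ variables and every integer $D\ge2$, one can construct in time $\mathrm{poly}(s,D)$ a minrank problem $\mathcal G$ such that, for every perfect field $F$,*
$$\min\{\delta_F(\Phi),D\}\le\rho_F(\mathcal G)\le\delta_F(\Phi).$$

Appendix A contains the proof. It packs all variables into one polynomial $x_1+cx_2+\dots+c^{s-1}x_s$ and recovers them as its digits. Combining Theorems 1 and 2 with Lemma 1 gives our main result.

**Theorem 3.** *For every system $\Phi$ in $s$ variables and every integer $D\ge2$, there is an index coding instance $\mathcal I$ with $\mathrm{poly}(s,D)$ messages and clients such that, for every perfect field $F$,*
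$$(1-1/D)\,C\min\{\delta_F(\Phi),D\}\le\mathrm{OPT}_F\le C\,\delta_F(\Phi).$$
*Here $C$ depends only on $s$ and $D$. The same bounds hold for the pliable instance $\mathcal P(\mathcal I)$, which has the same $m$ messages and at most $2^m$ clients.*

## V. DISCUSSION

*Field size:* A short system can force an extension of exponential degree.

**Corollary 1.** *For every $k\ge2$ there is an index coding instance with $k^{O(1)}$ messages and clients, and a finite field $E$, such that*
$$\mathrm{OPT}_F\ge k\cdot\mathrm{OPT}_E\qquad\text{whenever } |F|\le2^{2^k}.$$
*The same holds for a pliable instance with $k^{O(1)}$ messages.*

*Proof.* Use the equations $2=0$, $y_{i+1}=y_i^3$ for $0\le i<k$, and $y_k^2+y_k+1=0$. They need $O(k)$ variables. They say that the characteristic is $2$ and that $y_0$ has order $3^{k+1}$.

The order of $2$ modulo $3^{k+1}$ is $2\cdot3^k$. So the system is solvable in $E=\mathbb F_{2^{2\cdot3^k}}$, and every field with a solution contains $E$. If $|F|\le2^{2^k}$, then $\delta_F\ge2\cdot3^k/2^k\ge2k$. Theorem 3 with $D=2k$ gives $\mathrm{OPT}_F\ge(2k-1)C$ and $\mathrm{OPT}_E\le C$. □

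Since $k\ge m^c$ for a constant $c>0$, this proves the bound in the abstract. Appendix C shows that, in characteristic $p>0$, degree $2^{O(m^3)}$ over $\mathbb F_p$ always suffices for the exact optimum.

*Number of pliable clients:* The algorithm of [4] limits the gap between fields to $O(\log^2n)$. A polylogarithmic gap does occur, and it persists for fields much larger than exponential in $n$.

**Corollary 2.** *There are $c>0$ and pliable instances with arbitrarily large numbers $n$ of clients, each with a finite field $E$, such that*
$$\mathrm{OPT}_F\ge(\log_2 n)^c\,\mathrm{OPT}_E\qquad\text{whenever } |F|\le 2^{2^{2^{(\log_2 n)^c}}}.$$

The proof, in Appendix B, combines many instances that require different extension degrees.

*Comparing fields:* Asymptotically, (3) is the only restriction on the ratios of optimal lengths over finite fields.

**Corollary 3.** *Let $F_1,\dots,F_k$ be finite fields and $d_1,\dots,d_k$ positive integers. In either coding model, there is a sequence of instances with $\mathrm{OPT}_{F_i}/\mathrm{OPT}_{F_j}\to d_i/d_j$ for all $i,j$ if and only if*
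$$d_i\le[F_iF_j:F_i]\,d_j$$
*whenever $F_i$ and $F_j$ have the same characteristic.*

*Proof.* Necessity follows by applying (3) to the compositum $F_iF_j$.

For sufficiency, let $\Phi_j$ specify the characteristic of $F_j$ and the minimal polynomial of a generator. Then $\delta_{F_i}(\Phi_j)=[F_iF_j:F_i]$ in equal characteristic, and it is infinite otherwise. For $D>\max_jd_j$, let $\mathcal G_j$ be given by Theorem 2, with disjoint sets of unknowns.

Form a block diagonal matrix containing $d_j$ copies of the matrix of $\mathcal G_j$. By elementary row and column operations, make its $(1,1)$ entry the sum of the $k$ original corner entries. The resulting problem has minimum rank $\min_jd_j\rho_F(\mathcal G_j)$, which equals $d_i$ over $F_i$. Apply Theorem 1 and Lemma 1, and let $D\to\infty$. □

*Real codes:* Over $\mathbb R$, Theorem 3 gives length at most $C$ when $\Phi$ has a real solution, and at least $(2-2/D)C$ otherwise. The conventional instance is constructed in randomized polynomial time, so we obtain the following.

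**Corollary 4.** *For every fixed $0<\varepsilon<1$, deciding whether integer polynomial equations have a real solution reduces in randomized polynomial time to approximating $\mathrm{OPT}_{\mathbb R}$ for conventional index coding within $2-\varepsilon$.*

In contrast, (3) shows that $\mathrm{OPT}_{\mathbb C}$ approximates $\mathrm{OPT}_{\mathbb R}$ within $2$. It can be computed from complex solvability queries, which lie in the polynomial hierarchy under the generalized Riemann hypothesis [19].

## VI. CONCLUSION

The optimal scalar linear length can reproduce, up to a polynomial threshold, the extension degree needed to solve any polynomial system. Even a polynomial loss in length therefore does not remove the need for doubly exponential fields. Our exponents are small and have not been optimized. The proofs do not cover nonlinear codes, or vector linear codes of unrestricted block length.

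## APPENDIX A
## PROOF OF THE THEOREM ABOUT EXTENSION DEGREE

*Construction.* Let $c$ be an indeterminate. The *letters* are $x_1,\dots,x_s,t_1,\dots,t_{s+1}$. The *relations* are the polynomials defining $\Phi$, together with $t_{s+1}$ and $t_i-x_i-ct_{i+1}$ for $i\in[s]$.

Put $J=20sD^2$. A monomial in the letters is *admissible* if it uses at most nine letters, each with exponent at most $J$. There are $\mathrm{poly}(s,D)$ such monomials. Write $|\mu|$ for the total degree of $\mu$ in the letters $t_i$.

Index the rows and columns of $\mathbf M$ by pairs $(\mu,k)$, with $\mu$ admissible and $0\le k\le s|\mu|$. Put $(1,0)$ first. The unknowns are the entries of $\mathbf M$ and the coefficients of a polynomial $g(\lambda)$ in $c$, of degree at most $s|\lambda|$, for each monomial $\lambda$ that is a product of two admissible monomials. Extend $g$ linearly, treating $c$ as a scalar. For all admissible $\mu,\nu$ and all relations $f$, impose
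$$\sum_{k,l}\mathbf M_{(\mu,k),(\nu,l)}\,c^{k+l}=g(\mu\nu),\qquad g(f\mu)=0. \tag{8}$$
Comparing coefficients gives homogeneous integer linear equations. Note that $\mathbf M_{11}=g(1)$.

*Upper bound.* A solution of $\Phi$ in a finite extension $E/F$ gives each letter a value in $E[c]$. Let $\mu_k\in E$ be the coefficient of $c^k$ in the value of $\mu$. With $\pi$ as in (3), set
$$\mathbf M_{(\mu,k),(\nu,l)}=\pi(\mu_k\nu_l),\qquad g(\lambda)=\sum_k\pi(\lambda_k)c^k.$$
This satisfies (8), and $\mathbf M$ is live of rank at most $[E:F]$.

*Lower bound.* Suppose that (8) has a solution with $g(1)\ne0$ and $\mathrm{rank}(\mathbf M)=\rho\le D$. We will solve $\Phi$ in an extension of degree at most $\rho$.

Let $\Omega$ be an algebraic closure of $F(c)$, and let $\mathcal O$ be the integral closure of $F[c]$ in $\Omega$. It contains the algebraic closure $\bar F$. Call a monomial *small* if it uses at most eight letters, each with exponent at most $D+1$.

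**Claim 1.** *For each letter $z$ there is a monic $P_z\in F(c)[T]$ of degree at most $\rho$ with $g(P_z(z)\mu)=0$ for all small $\mu$. Its roots lie in $\mathcal O$, and in $\bar F$ when $z$ is some $x_i$.*

*Proof.* A rank factorization of $\mathbf M$ and (8) give $g(\mu\nu)=\langle\mathbf y_\mu,\mathbf v_\nu\rangle$ for vectors in $F[c]^\rho$. The vector $\mathbf v_\nu$ is constant when $|\nu|=0$. A dependence among $\mathbf v_1,\mathbf v_z,\dots,\mathbf v_{z^\rho}$ gives a monic $P\in F(c)[T]$ of degree at most $\rho$ with $g(P(z)\mu)=0$ for all admissible $\mu$. When $z=x_i$, we can take $P\in F[T]$.

Fix a small $\mu$. The values $g(z^j\mu)$, for $j\le J-D-1$, are the initial terms of an infinite sequence $a_j\in F(c)$ satisfying the recurrence $P$. Let $P_\mu$ be its minimal polynomial, of degree $e\le\rho$. We show that the roots of $P_\mu$ are integral, by a finite version of Fatou's argument for integer recurrences. We may assume $e\ge1$.

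Let $\mathbf w_j=(a_j,\dots,a_{j+e-1})$. Any linear dependence among these windows gives a recurrence for the whole sequence, because a sequence satisfying $P_\mu$ with $e$ initial zeros is zero. In particular, $\mathbf w_0,\dots,\mathbf w_{e-1}$ are independent. Their entries have degree at most $s(2D+8(D+1))\le14sD$. Their $F[c]$-span therefore has codimension at most $14sD^2$ in $F[c]^e$ as an $F$-vector space, since this codimension is the degree of their determinant.

By the choice of $J$, all windows with $j\le e+14sD^2$ lie in $F[c]^e$. One of them must lie in the $F[c]$-span of its predecessors. This gives a monic recurrence with coefficients in $F[c]$. It is divisible by $P_\mu$, so the roots of $P_\mu$ lie in $\mathcal O$.

Take $P_z$ to be the least common multiple of the $P_\mu$ over all small $\mu$. It divides $P$ and has the stated properties. □

For a set $I$ of at most eight letters, let
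$$\mathcal A_I=\Omega[I]/(P_z(z):z\in I).$$
Define a functional $g_I$ on $\mathcal A_I$ by using $g$ on the reduced monomials, those in which each $z$ has exponent below $\deg P_z$. By Claim 1, reduction does not change the value of $g$ on small monomials. So $g_I$ agrees with $g$ on all small monomials in $I$.

If $f$ is a relation in the letters of $I$ and $\mu$ is reduced, all monomials of $f\mu$ are small. Hence (8) shows that $g_I$ vanishes on the ideal $f\mathcal A_I$.

The algebra $\mathcal A_I$ is a product of local algebras. There is one for each *point* $\zeta$, meaning a choice of a root $\zeta(z)$ of $P_z$ for each $z\in I$. The *weight* of $\zeta$ is the value of $g_I$ on the corresponding idempotent. An *atom* is a point of nonzero weight. We need two properties.

• The weight of a point on $I'\subseteq I$ is the sum of the weights of its extensions to $I$, because the same holds for the idempotents. Thus every atom on $I'$ extends to an atom on $I$. The empty point is an atom, with weight $g(1)$.

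• An atom on $I$ satisfies every relation $f$ in the letters of $I$. Otherwise $f$ is a unit in its local algebra, so its idempotent lies in $f\mathcal A_I$ and its weight is zero.

Since $1/c\notin\mathcal O$, we also have uniqueness of digits:
$$\xi+c\tau=\xi'+c\tau',\quad \xi,\xi'\in\bar F,\quad \tau,\tau'\in\mathcal O\quad\Longrightarrow\quad \xi=\xi',\ \tau=\tau'. \tag{9}$$

**Claim 2.** *If $|I|\le6$ and $t_1,t_i\in I$, every atom $\zeta$ on $I$ satisfies*
$$\zeta(t_1)=\xi_1+c\xi_2+\dots+c^{i-2}\xi_{i-1}+c^{i-1}\zeta(t_i)$$
*for some $\xi_1,\dots,\xi_{i-1}\in\bar F$.*

*Proof.* We use induction on $i$, the case $i=1$ being trivial. Suppose $t_1,t_{i+1}\in I$, and extend $\zeta$ to an atom on $I^+=I\cup\{t_i,x_i\}$. Every atom on $I^+$ satisfies $t_i=x_i+ct_{i+1}$. By (9), it is determined by its restriction to $I^-=I^+\setminus\{x_i,t_{i+1}\}$.

No cancellation can therefore occur in the sum of weights, and the restriction of $\zeta$ to $I^-$ is an atom. The set $I^-$ has at most six letters and contains $t_1,t_i$. Apply the induction hypothesis and substitute for $\zeta(t_i)$. □

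Choose an atom $\tau$ on $\{t_1\}$. Extend it to $\{t_1,t_{s+1}\}$, where $t_{s+1}$ must take the value zero. Claim 2 gives
$$\tau=\xi_1+c\xi_2+\dots+c^{s-1}\xi_s,\qquad \xi\in\bar F^s.$$

Consider an equation of $\Phi$. Extend $\tau$ to an atom $\zeta$ on $t_1$ and the at most three variables of that equation. For any one of these variables $x_i$, extend further to $t_i$ and $t_{i+1}$, using at most six letters. Claim 2, the relation $t_i=x_i+ct_{i+1}$, and repeated use of (9) give $\zeta(x_i)=\xi_i$. Since $\zeta$ satisfies the equation, so does $\xi$. Hence $\xi$ solves $\Phi$.

Finally, $F$ is perfect, so $\xi$ has exactly $[F(\xi):F]$ conjugates over $F$. Distinct conjugates give distinct polynomials $\tau$, and all are roots of $P_{t_1}\in F(c)[T]$. Therefore $[F(\xi):F]\le\rho$. □

## APPENDIX B
## PROOF OF THE COROLLARY ABOUT THE NUMBER OF CLIENTS

Let $k$ be large and $X=2^k$. For each odd prime $\ell\le X$, let $\Phi_\ell$ express $2=0$, $y^\ell=1$ and $(y-1)y'=1$. By repeated squaring and padding, all these systems have the same number $O(k)$ of variables. Theorem 3 with $D=2k$ gives pliable instances with a common $C$.

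Take their disjoint union, with each client knowing all messages of the other instances. Codes for the parts can be placed side by side, so the optimal length of the union is the maximum over its parts. It has $n\le2^{k^{O(1)}}$ clients. Over a finite field $E$ that solves every $\Phi_\ell$, its length is at most $C$.

Suppose that $F$ is finite and $\mathrm{OPT}_F<kC$. Then $\delta_F(\Phi_\ell)<2k$ for every $\ell$. So $F=\mathbb F_{2^e}$ and $o_\ell/\gcd(e,o_\ell)<2k$, where $o_\ell$ is the order of $2$ modulo $\ell$. Every prime $P\ge2k$ that divides some $o_\ell$ therefore divides $e$.

Fouvry's theorem [20] states that, for large $X$, there are $\Omega(X/\ln X)$ primes $\ell\le X$ for which $\ell-1$ has a prime factor $P>\ell^{2/3}$. Discard those with $\ell\le X^{0.9}$ or $o_\ell\le X^{1/3}$. There are at most $X^{2/3}$ of the latter kind, since $2^j-1$ has fewer than $j$ prime factors.

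For each remaining $\ell$, the factor $P$ divides $o_\ell$, as otherwise $o_\ell\le(\ell-1)/P<X^{1/3}$. Also $P>X^{0.6}$, so each $P$ arises from at most $X^{0.4}$ values of $\ell$. Hence $e$ has more than $X^{1/2}$ distinct prime factors, and $|F|>2^{2^{2^{k/2}}}$.

Since $\log_2n\le k^{O(1)}$, the stated bounds follow for a small enough $c$. The number of clients is unbounded because $n\ge\mathrm{OPT}_{\mathbb F_2}\ge k$. □

## APPENDIX C
## AN UPPER BOUND ON FIELD SIZE

We show by a standard argument that a code over any field of characteristic $p>0$ can be replaced by one of no greater length over $\mathbb F_{p^e}$, with $e\le2^{O(m^3)}$.

We may assume $K\le m$. Consider the matrices with the same vanishing minors as the code, and add a variable for the inverse of the product of the other minors. This defines an algebraic set over $\mathbb F_p$ in at most $m^2+1$ variables, by equations of degree at most $m4^m+1$. By the Nullstellensatz, it has a point over $\bar{\mathbb F}_p$. By the Bézout inequality [21], the degrees of its components sum to at most $\Delta=(m4^m+1)^{m^2+1}$. The same bound holds after adding linear equations.

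Let $q$ be the least power of $p$ exceeding $\Delta$. Fix coordinates to values in $\mathbb F_q$ for as long as the set stays nonempty. If the final set were infinite, it would contain an irreducible curve of degree at most $\Delta$. Some coordinate is nonconstant on this curve. It omits at most $\Delta$ values, since the curve has at most $\Delta$ branches at infinity. We could then fix one more coordinate, a contradiction.

The final set thus has at most $\Delta$ points, and the Frobenius map of $\mathbb F_q$ permutes them. Each lies in an extension of $\mathbb F_q$ of degree at most $\Delta$. Hence $e\le\Delta(1+\log_2\Delta)=2^{O(m^3)}$. □

## REFERENCES

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

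[3] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, 2015.

[4] L. Song and C. Fragouli, "A deterministic algorithm for pliable index coding," arXiv:1601.05516.

[5] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," arXiv:0806.1919.

[6] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[7] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Topology and Geometry—Rohlin Seminar*, 1988.

[8] R. Dougherty, C. Freiling, and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, 2008.

[9] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," arXiv:0810.0068.

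[10] A. Rasala Lehman and E. Lehman, "Network coding: Does the model need tuning?" *Proc. SODA*, 2005.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[12] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 2001.

[13] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, 1988.

[14] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," *Israel J. Math.*, 2020.

[15] R. Curto and L. Fialkow, "Solution of the truncated complex moment problem for flat data," *Mem. Amer. Math. Soc.*, 1996.

[16] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545.

[17] OpenAI, preprint on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory; no result from it is used.

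[18] P. Nelson, "Almost all matroids are non-representable," arXiv:1605.04288.

[19] P. Koiran, "Hilbert's Nullstellensatz is in the polynomial hierarchy," *J. Complexity*, 1996.

[20] É. Fouvry, "Théorème de Brun–Titchmarsh; application au théorème de Fermat," *Invent. Math.*, 1985.

[21] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, 1983.
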